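# Convergence of Federated Spectral Clustering: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao, Ding and Fan (2023) perform spectral clustering on distributed data by federated factorization of a kernel matrix. Their main convergence theorem bounds the average squared movement of the iterates by an $\mathcal O(1/T)$ term plus a residual that vanishes as the number of participating clients grows. This theorem cannot be proved at full strength, because it is false. We give a one-dimensional Gaussian-kernel counterexample for every number $Q\ge2$ of local steps. We then prove a corrected bound from one recursion and one descent inequality. It keeps the original assumptions, the step size of the original proof, and the $\mathcal O(1/T)$ term, and changes only the residual. The published inequality, with its exact constants, follows when at most 32 clients participate, in expectation when $Q=1$, and in general after reducing the step size.

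## 1 Introduction

Spectral clustering needs the similarity of every pair of data points, which is hard to obtain when clients cannot share their data. Qiao *et al.* [2023], cited below as QDF, proposed federated spectral clustering (FedSC) for this setting. FedSC learns a shared dictionary and private coefficients by model averaging [McMahan *et al.*, 2017], and then rebuilds the similarity matrix from these factors.

We take the convergence guarantee, QDF's Theorem 2.3, as their main theorem. Its proof uses four lemmas and occupies their equations (44)–(75). Wang and Chang [2022] gave a similar analysis for linear matrix factorization, and Qiao *et al.* [2025] stated a related bound for federated data visualization.

In this paper, we show that the theorem needs a correction and that the corrected version has a short proof. We make three contributions.

- We disprove the published statement within QDF's own model, with full participation and equal weights.
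- We prove a corrected bound for every $Q$ and every sequence of participating clients. The proof (Appendix A) needs no auxiliary lemmas.
- We recover the published constants in four regimes.

We also record a condensed proof of QDF's reconstruction bound, their Theorem 3.1, which is unaffected and holds at full strength.

**Notations** We write $\|\cdot\|$ for the Euclidean, Frobenius, or feature-space norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{2,\infty}$ is the largest column norm. The kernel is $\mathcal K$ and its feature map is $\phi$.

## 2 Federated Spectral Clustering

### 2.1 Model and Optimization Algorithm

Client $p\in\{1,\dots,P\}$ holds $X_p\in\mathbb R^{m\times N_p}$ and has weight $\omega_p=N_p/n$, where $n=\sum_pN_p$. For a dictionary $Z\in\mathbb R^{m\times d}$, coefficients $C=[C_1,\dots,C_P]$, and $\lambda\ge0$, let

$$
f_p(Z,C_p)=\tfrac12\|\phi(X_p)-\phi(Z)C_p\|^2+\tfrac\lambda2\|C_p\|^2,\qquad F(Z,C)=\sum_p\omega_pf_p(Z,C_p).
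$$

Round $s=1,\dots,S$ starts from a shared dictionary $Z^{s,0}$. Every client computes $C_p^s=\arg\min_{C_p}f_p(Z^{s,0},C_p)$. Each of the $\bar P$ active clients $p\in\mathcal A^s$ then sets $Z_p^{s,0}=Z^{s,0}$ and takes $Q$ gradient steps:

$$
Z_p^{s,t}=Z_p^{s,t-1}-\eta_s\nabla_Zf_p(Z_p^{s,t-1},C_p^s),\qquad Z^{s,t}=\frac1{\bar P}\sum_{p\in\mathcal A^s}Z_p^{s,t}.
$$

The next round starts from $Z^{s+1,0}=Z^{s,Q}$. We regard the initialization $(Z^{1,0},C^0)$ as fixed.

### 2.2 Convergence Analysis

We use QDF's two assumptions.

**Assumption 2.1.** Each $\nabla_Zf_p(\cdot,C_p^s)$ is $L_p^s$-Lipschitz, with $0<\underline L\le L_p^s\le\overline L$.

**Assumption 2.2.** For all $p$, $s$ and $Z$, we have $\|\nabla_Zf_p(Z,C_p^s)-\nabla_ZF(Z,C^s)\|\le\zeta$.

We impose the second assumption at the coefficient iterates, which is where QDF use it. For the Gaussian kernel and $P\ge2$ it cannot hold for all $C$: give $C$ a single nonzero entry and let that entry grow.

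Let $\underline f$ be a lower bound on $F$. Let $\gamma_{\min}$ be a lower bound on the eigenvalues of all the matrices $\mathcal K(Z^{s,0},Z^{s,0})$, with $\gamma_{\min}+\lambda>0$. Define

$$
T=S(1+Q),\qquad D=\frac2{\gamma_{\min}+\lambda}+\frac4{\underline L},\qquad R_T=\frac DT\big[F(Z^{1,0},C^0)-\underline f\big],
$$

$$
M_T=\frac1T\sum_{s=1}^S\Big[\sum_{p=1}^P\omega_p\|C_p^s-C_p^{s-1}\|^2+\sum_{t=1}^Q\|Z^{s,t}-Z^{s,t-1}\|^2\Big].
$$

All the convergence bounds below have the form

$$
M_T\le R_T+\kappa\,\frac{D\zeta^2}{\underline L}.\tag{1}
$$

**Claim 2.3** (QDF, Theorem 2.3). *Under Assumptions 2.1 and 2.2, with step size equal to the reciprocal Lipschitz constant, (1) holds with*

$$
\kappa=\frac{16\psi}{\bar P},\qquad \psi=1+\frac{(\bar P+8)(Q-1)(2Q-1)}{\bar P-4(Q-1)^2(1+\overline L^2/\underline L^2)}.\tag{2}
$$

QDF's derivation tacitly requires the denominator in $\psi$ to be positive. Their statement names the client-specific step $1/L_p^s$, whereas their algorithm and proof use a step common to all clients. In the following example the two steps coincide, and the denominator is positive for large $P$.

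**Theorem 2.4** (Failure of the published bound). *There is an absolute constant $b>0$ with the following property. Let $Q\ge2$, $\lambda\ge0$, and let $P=\bar P$ be a multiple of 3. There is a Gaussian-kernel instance with $m=d=N_p=1$ that satisfies both assumptions with*

$$
\zeta=2,\qquad\gamma_{\min}=1,\qquad L_p^s=\underline L=\overline L=\frac1{1+\lambda},
$$

*and for which $M_T\ge b/(1+Q)$ for all $S$, all $C^0$, and all $Z^{1,0}\in[0,1]$. Consequently, Claim 2.3 is false.*

The proof is in Appendix B. It rules out every residual that tends to zero with $\bar P$, so enlarging the constant 16 does not help.

The error in QDF's proof occurs in their equations (55) and (64). A sum over the $\bar P$ active clients is replaced there by a weighted sum of total weight one, which loses a factor $\bar P$. In (55), independent sampling restores this factor in expectation. Equation (64) measures how far the clients drift apart, and adding clients does not reduce that distance.

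For the corrected bound we use the common step

$$
\eta_s=\alpha/L^s,\qquad 0<\alpha\le1,\qquad L^s\ge\sum_p\omega_pL_p^s.\tag{3}
$$

The step in QDF's proof is the case $\alpha=1$ and $L^s=(\sum_p\omega_p(L_p^s)^2)^{1/2}$; see their equations (49) and (66).

**Theorem 2.5** (Corrected convergence bound). *Suppose Assumptions 2.1 and 2.2 hold and the step size satisfies (3).*

*(a) For every $Q\ge1$ and every sequence of active sets, (1) holds with*

$$
\kappa=\frac{\alpha}{Q+1}\sum_{t=0}^{Q-1}(1+\alpha)^{2t}.
$$

*For $\alpha=1$, this is $\kappa=\frac{4^Q-1}{3(Q+1)}$.*

*(b) Suppose that, conditionally on the past and on $C^s$ and $L^s$, the multiset $\mathcal A^s$ consists of $\bar P$ independent draws from $(\omega_p)$. Then (1) holds for $\mathbb E M_T$ with*

$$
\kappa=\alpha\Big(\bar P^{-1/2}+3\big[(1+\alpha)^{Q-1}-1\big]\Big)^2.
$$

The proof is in Appendix A. Part (a) preserves QDF's qualitative conclusion: for fixed $Q$, the long-run movement is small when $\zeta$ is small. Their exact constants also survive in the following cases.

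**Corollary 2.6** (Recovery of the published constants). *In the setting of Theorem 2.5, suppose the denominator in (2) is positive. Then (1) holds with $\kappa=16\psi/\bar P$:*

1. *for arbitrary active sets, if $\alpha=1$ and $\bar P\le32$;*
2. *for arbitrary active sets, if $\alpha\le1/\bar P$;*
3. *in expectation under the sampling in (b), if $\alpha=1$ and $Q=1$;*
4. *in expectation under the sampling in (b), if $\alpha\le1/\sqrt{\bar P}$.*

The proof is in Appendix C.

## 3 FedSC with Perturbed Data

QDF's reconstruction guarantee does not depend on Claim 2.3. Let $\mathcal K(x,y)=\exp(-\|x-y\|^2/(2r^2))$ and $X=[X_1,\dots,X_P]$. Let $\tilde X=X+E$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries.

**Theorem 3.1** (Reconstruction error). *Suppose $\|X\|_{2,\infty}\le\theta$, $\|C\|_{2,\infty}\le\tau_C$, and $\|\phi(Z)C-\phi(\tilde X)\|_{2,\infty}\le\gamma$. For $t>0$, put $\xi^2=m+2\sqrt{mt}+2t$. With probability at least $1-\binom n2e^{-t}$,*

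$$
\|C^\top\mathcal K(Z,Z)C-\mathcal K(X,X)\|_\infty\le\frac{(\sigma\xi+\sqrt2\theta)^2-2\theta^2}{r^2}+\big(1+\min\{\sqrt d\,\tau_C,\,1+\gamma\}\big)\gamma.
$$

This implies QDF's Theorem 3.1. The proof in Appendix D is a condensed form of theirs. The only additions are the minimum and the halved failure probability.

## 4 Related Work

The closest earlier analysis is that of Wang and Chang [2022, Theorem 1]. It uses the sampling in Theorem 2.5(b) and a step size that shrinks with the number of local steps. Its bound retains drift terms that do not vanish as more clients are sampled. Qiao *et al.* [2025, Theorem 1] state a one-block analogue of Claim 2.3, whose denominator is positive only for $Q=1$. Wang and Ji [2022] treat arbitrary participation with local steps of size at most $1/(12LQ)$.

The tools in our proof are known. The comparison with a centralized gradient trajectory, and the resulting geometric estimate, come from Wang *et al.* [2019], who used them for convex losses. Letting inactive clients run virtually appears in [Pillutla *et al.*, 2022]. The two descent estimates are standard and also occur in QDF. The simplification is that the trajectory comparison replaces QDF's Lemmas E.2–E.4 and their self-referential sum of squared drifts, so no denominator condition arises.

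Our counterexample rests on the known bias of constant-step model averaging [Li *et al.*, 2020; Pathak and Wainwright, 2020]. We realize this bias in the kernel model, with its coefficient updates, for the quantity $M_T$. We know of no earlier refutation of Claim 2.3.

## 5 Conclusion

The published convergence bound for FedSC fails for every $Q\ge2$. A bound with the same $\mathcal O(1/T)$ term and a corrected residual has a short proof, and it yields the published constants in the regimes of Corollary 2.6. Our positive results are limited to a common step size. We do not claim that the growth $4^Q$ or the threshold 32 is optimal.

## References

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. *ICLR*, 2020. arXiv:1907.02189.

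B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao. Federated learning with partial model personalization. *ICML*, 2022. arXiv:2204.03809.

D. Qiao, C. Ding, and J. Fan. Federated spectral clustering via secure similarity reconstruction. *NeurIPS*, 2023.

D. Qiao, X. Ma, and J. Fan. Federated t-SNE and UMAP for distributed data visualization. *AAAI*, 2025. arXiv:2412.13495.

Shuai Wang and T.-H. Chang. Federated matrix factorization: Algorithm design and application to data clustering. *IEEE Transactions on Signal Processing*, 2022. arXiv:2002.04930.

Shiqiang Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. *NeurIPS*, 2022. arXiv:2205.13648.

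Shiqiang Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan. Adaptive federated learning in resource constrained edge computing systems. *IEEE Journal on Selected Areas in Communications*, 2019. arXiv:1804.05271.

## A Proof for Theorem 2.5

Fix a round and drop the index $s$. Put $G=F(\cdot,C^s)$ and $g_p=\nabla_Zf_p(\cdot,C_p^s)$. By (3), the gradient $g=\nabla G=\sum_p\omega_pg_p$ is $L$-Lipschitz. Define $Z_p^t$ by the local recursion for all clients, active or not, and write $\operatorname{avg}$ for the mean over $\mathcal A^s$.

**Gradient error.** Let $Y^0=Z^0$ and $Y^{t+1}=Y^t-\eta g(Y^t)$. Put $h_p^t=(g_p-g)(Z_p^t)$, so that $\|h_p^t\|\le\zeta$. Since $Z_p^{t+1}=Z_p^t-\eta g(Z_p^t)-\eta h_p^t$, we have

$$
\|Z_p^{t+1}-Y^{t+1}\|\le(1+\alpha)\|Z_p^t-Y^t\|+\eta\zeta.
$$

By induction,

$$
L\|Z_p^t-Y^t\|\le\zeta\epsilon_t,\qquad\epsilon_t=(1+\alpha)^t-1.\tag{4}
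$$

The average moves by $\Delta_t=Z^{t+1}-Z^t=-\eta\,(g(Z^t)+e_t)$, where

$$
e_t=\operatorname{avg}h_p^t+\operatorname{avg}\big[g(Z_p^t)-g(Z^t)\big].
$$

The mean minimizes the mean squared distance. Hence the second term has norm at most

$$
L\big(\operatorname{avg}\|Z_p^t-Z^t\|^2\big)^{1/2}\le L\big(\operatorname{avg}\|Z_p^t-Y^t\|^2\big)^{1/2}\le\zeta\epsilon_t,
$$

and therefore

$$
\|e_t\|\le\|\operatorname{avg}h_p^t\|+\zeta\epsilon_t\le\zeta(1+\alpha)^t.\tag{5}
$$

**Descent.** Smoothness, the inequality $L\le1/\eta$, and Young's inequality give

$$
\begin{aligned}
G(Z^{t+1})-G(Z^t)&\le\langle g(Z^t),\Delta_t\rangle+\frac L2\|\Delta_t\|^2\\
&\le-\frac{\|\Delta_t\|^2}{2\eta}-\langle e_t,\Delta_t\rangle
\le-\frac{\|\Delta_t\|^2}{4\eta}+\eta\|e_t\|^2.
\end{aligned}
$$

Each coefficient update exactly minimizes a $(\gamma_{\min}+\lambda)$-strongly convex quadratic. Together these updates lower $F$ by at least $\frac{\gamma_{\min}+\lambda}2\sum_p\omega_p\|C_p^s-C_p^{s-1}\|^2$.

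Both $\frac1{4\eta}$ and $\frac{\gamma_{\min}+\lambda}2$ are at least $1/D$, and $\eta\le\alpha/\underline L$. Summing over all updates telescopes $F$ and gives

$$
M_T\le R_T+\frac{D\alpha}{T\underline L}\sum_{s=1}^S\sum_{t=0}^{Q-1}\|e_{s,t}\|^2.\tag{6}
$$

Substituting (5) proves (a).

**Sampling.** Condition on everything determined before $\mathcal A^s$ is drawn. This fixes all the $h_p^t$. We have $\sum_p\omega_p(g_p-g)(Y^t)=0$, and $g_p-g$ is $(L_p+L)$-Lipschitz. Hence (3) and (4) give

$$
\Big\|\sum_p\omega_ph_p^t\Big\|\le\sum_p\omega_p(L_p+L)\frac{\zeta\epsilon_t}L\le2\zeta\epsilon_t.
$$

The vector on the left is the conditional mean of $\operatorname{avg}h_p^t$. By independence, the mean squared deviation from it is at most $\zeta^2/\bar P$. The first inequality in (5) and Minkowski's inequality now give

$$
(\mathbb E\|e_t\|^2)^{1/2}\le\zeta(\bar P^{-1/2}+3\epsilon_t).
$$

Taking expectations in (6), with $\epsilon_t\le\epsilon_{Q-1}$ and $SQ\le T$, proves (b). $\square$

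## B Proof for Theorem 2.4

**The instance.** Let $k(u)=e^{-u^2/2}$, $\mathcal K(x,y)=k(x-y)$, and $\ell=1/(1+\lambda)$. Two thirds of the clients hold the point $x_p=0$, and the others hold $x_p=1$. Then

$$
f_p(z,c)=\frac12-c\,k(z-x_p)+\frac{c^2}{2\ell},\qquad \partial_zf_p(z,c)=c\,(z-x_p)\,k(z-x_p).
$$

A round starting at $z$ sets $c_p=\ell\,k(z-x_p)\in(0,\ell]$. On the whole real line, $|uk(u)|\le1$ and $|(uk(u))'|=|1-u^2|k(u)\le1$. So both assumptions hold with $L_p^s=\ell$ and $\zeta=2$. Also $\gamma_{\min}=k(0)=1$.

A local step of size $1/\ell$ replaces the current point by a convex combination of that point and $x_p$. All dictionary iterates therefore stay in $[0,1]$.

**The first two steps.** Put $u=z-x_p$ and $q=q(u)=e^{-u^2}$. The first increment of client $p$ is $-uq$, after which its offset from $x_p$ is $v=u(1-q)$. Its second increment is

$$
-\frac{q}{k(u)}\,v\,k(v)=-uq\,\rho(u),\qquad\rho(u)=(1-q)\exp\big(\tfrac12u^2q\,(2-q)\big).
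$$

The function $\rho$ is even. It is strictly increasing on $[0,1]$, because $1-q$, $u^2q$ and $2-q$ are nonnegative and strictly increasing there.

Set $A(z)=\frac23z\,q(z)$ and $B(z)=\frac13(1-z)\,q(1-z)$. The first two increments of the average are

$$
\delta_1(z)=B(z)-A(z),\qquad\delta_2(z)=B(z)\rho(1-z)-A(z)\rho(z).
$$

These cannot both vanish on $[0,1]$. If $\delta_1(z)=0$, then $A(z)=B(z)>0$. If also $\delta_2(z)=0$, then $\rho(z)=\rho(1-z)$, so $z=\frac12$. But $A(\frac12)=2B(\frac12)$, a contradiction. By continuity and compactness,

$$
b=\min_{z\in[0,1]}\big[\delta_1(z)^2+\delta_2(z)^2\big]>0.
$$

This constant does not depend on $P$, $Q$, $S$ or $\lambda$. Every round contributes at least $b$ to $TM_T$, so $M_T\ge b/(1+Q)$.

**The contradiction.** As $P\to\infty$, the constants $D$, $\zeta$, $\underline L$ stay fixed and $\psi\to1+(Q-1)(2Q-1)$. Choose $P>8(Q-1)^2$ so large that the claimed residual is below $b/(2+2Q)$. Then choose $S$ so large that $R_T<b/(2+2Q)$. Claim 2.3 would give $M_T<b/(1+Q)$, which is false. $\square$

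**Other readings of the claim.** The same data rule out three natural variants.

- *Random participation.* Under uniform sampling, with or without replacement, the first two increments have conditional means $\delta_1(z)$ and $\delta_2(z)$. Jensen's inequality gives $\mathbb EM_T\ge b/(1+Q)$, so the claim also fails in expectation.
- *Optimal Lipschitz constants.* The smallest constant is $L_p^s=c_p\in[e^{-1/2}\ell,\ell]$. With steps $1/c_p$, the computation above holds with $q(u)=e^{-u^2/2}$, and $\psi$ again stays bounded as $P\to\infty$.
- *Client-specific steps with $Q=1$.* Take $L_p^s=2\ell$ when $x_p=1$ and $s$ is even, and $L_p^s=\ell$ otherwise. Under full participation, the average moves by $B-A$ in odd rounds and by $B/2-A$ in even rounds. If an odd increment vanishes, the next one is $-A/2\ne0$. By compactness, each such pair of rounds contributes at least a fixed positive amount, and the claim fails again.

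## C Proof for Corollary 2.6

Positivity of the denominator implies

$$
\bar P>8(Q-1)^2,\qquad\psi\ge1+(Q-1)(2Q-1)\ge Q^2.
$$

It therefore suffices to obtain $\kappa\le16Q^2/\bar P$ from Theorem 2.5.

1. If $\bar P\le32$, then $Q\le2$. Part (a) gives $\kappa=1/2$ for $Q=1$ and $\kappa=5/3$ for $Q=2$. In both cases $\kappa\le Q^2/2\le16Q^2/\bar P$.
2. Here $\alpha(Q-1)\le1$, so part (a) gives $\kappa\le\alpha e^{2\alpha(Q-1)}\le e^2/\bar P$.
3. Part (b) gives $\kappa=1/\bar P$.
4. Put $x=\alpha(Q-1)<1/2$. Then $(1+\alpha)^{Q-1}-1\le e^x-1\le4x/3$, so part (b) gives $\kappa\le(4Q-3)^2/\bar P$. $\square$

## D Proof for Theorem 3.1

We use the bound $\Pr(\chi_m^2>m+2\sqrt{mt}+2t)\le e^{-t}$ of Laurent and Massart [2000, Lemma 1]. For $i\ne j$, the difference $v_{ij}$ of columns $i$ and $j$ of $E$ has law $\mathcal N(0,2\sigma^2I_m)$. A union bound shows that, with the stated probability, $\|v_{ij}\|\le\sqrt2\sigma\xi$ for all pairs. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$ and $\|x_i-x_j\|\le2\theta$,

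$$
|\mathcal K(\tilde x_i,\tilde x_j)-\mathcal K(x_i,x_j)|\le\frac{\|v_{ij}\|^2+4\theta\|v_{ij}\|}{2r^2}\le\frac{(\sigma\xi+\sqrt2\theta)^2-2\theta^2}{r^2}.
$$

Let $c_i$ be column $i$ of $C$, and put $a_i=\phi(Z)c_i$ and $w_i=\phi(\tilde x_i)$. Gaussian feature vectors have norm one. Hence $\|a_i\|\le\|c_i\|_1\le\sqrt d\,\tau_C$, and also $\|a_i\|\le1+\gamma$. Finally,

$$
|\langle a_i,a_j\rangle-\langle w_i,w_j\rangle|=|\langle a_i,a_j-w_j\rangle+\langle a_i-w_i,w_j\rangle|\le(\|a_i\|+1)\gamma.
$$

Adding the two estimates proves the theorem. $\square$
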